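# ON CONE ORDERINGS SHARED BY $k$ LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang showed that a matrix $M$ belongs to the class $\mathcal C$ of hidden Z-matrices exactly when one cone ordering exhibits a least-element solution of every feasible linear complementarity problem $(q,M)$. We ask what happens if an ordering is required only for each choice of $k$ feasible right-hand sides. For matrices of order $n$ this gives a decreasing chain of classes $\mathcal C_k$, in which $\mathcal C_2$ contains all P-matrices and $\mathcal C_n=\mathcal C$. We characterize the P-matrices in $\mathcal C_k$, $k\ge2$, by a sign condition. We show that $\mathcal C_k\ne\mathcal C_{k+1}$ for $2\le k<n$, even among positive definite matrices, and that recognizing the P-matrices in $\mathcal C_k$ is coNP-complete for each fixed $k\ge3$. The main result is that, for a P-matrix in $\mathcal C_k$, the random-facet method solves every problem $(q,M)$ in an expected number of $\exp(O(n/k+\sqrt n))$ principal pivots. Subexponential bounds for this method previously rested on the absence of pivoting cycles, and such cycles do occur in $\mathcal C_k$ for $2\le k<n$.

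*AMS Subject Classification:* 90C33, 15B48, 68Q25.*Key Words:* cone orderings, least elements, P-matrices, hidden Z-matrices, principal pivoting.

## EXPLANATION

Some complementarity problems can be solved as linear programs, because a single way of comparing vectors singles out the solution for all data. For a P-matrix, one can always find such a comparison for two sets of data, but not always for three. This paper measures a matrix by the number of data sets that can always be handled together. For P-matrices, this number controls the running time of a simple pivoting method.

## 1. INTRODUCTION

The least-element theory of the linear complementarity problem began with Cottle and Veinott [3]. Mangasarian [13] found a large class $\mathcal C$ of matrices, now called hidden Z-matrices, whose problems can be solved as linear programs, and Cottle and Pang [1] explained this by means of least elements. Pang [17] then proved that $M\in\mathcal C$ if and only if there is a simplicial cone under whose ordering every feasible problem $(q,M)$ has a least-element solution.

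The P-matrices in $\mathcal C$, or hidden Minkowski matrices, have since become well understood. They can be recognized in polynomial time [18]. They are the matrices for which the complementary cones of $(I,M^T)$ have a common interior point [16], [19], and their problems are dual to linear programs over combinatorial cubes [11]. In particular, principal pivoting on them cannot cycle. The random-facet method of Kalai [10] and of Matoušek, Sharir and Welzl [14] therefore applies, and by Gärtner's analysis [9] it takes at most $\exp(2\sqrt n)$ pivots on average.

General P-matrices behave differently. Their recognition is coNP-complete [4], and pivoting can cycle [21], even very persistently [15]; see also [7]. The general combinatorial bounds that we know of are exponential, such as the randomized bound $O(1.438^n)$ in [22]. Bounds for interior-point methods depend on the handicap of the matrix; see [5], [12] for recent work.

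Our question comes from the proof of Pang's theorem. Its hypothesis concerns all right-hand sides, but its construction of the required Z-matrices uses only $n$ of them. Would fewer do? If not, what survives of the theory when only $k$ problems at a time are known to share an ordering? We have not found these questions in the literature.

Let $\mathcal C_k$ be the class so defined. We show that, for $n\ge3$, all $n$ right-hand sides are needed. Among P-matrices the classes form a strictly decreasing chain, from all P-matrices at $k=2$ to the hidden Minkowski matrices at $k=n$. Nevertheless, far fewer than $n$ right-hand sides suffice for fast pivoting. For a P-matrix in $\mathcal C_k$, $k\ge2$, the random-facet method takes at most
$$\exp\big(3n/\lfloor k/2\rfloor+2\sqrt n\,\big)$$
pivots on average. This is subexponential whenever $k\to\infty$, and it is $\exp(O(\sqrt n))$ already for $k\ge\sqrt n$. The method needs neither the orderings nor the value of $k$, which is fortunate, since locating a P-matrix in the chain is as hard as finding the chromatic number of a graph. The bound gives nothing new for $k\le3$, and hence nothing new for general P-matrices.

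The paper is arranged as follows. Section 2 fixes notation and quotes two known theorems. Section 3 introduces the classes and characterizes their P-matrices. Section 4 separates the classes and treats their recognition. Section 5 proves the bound on the number of pivots.

## 2. BACKGROUND

**2.1. Basic Definitions and Notations.** Let $N=\{1,\dots,n\}$. We write $e^j$ for the unit vectors and $e$ for the vector of ones. Inequalities and maxima of vectors are taken componentwise. For $\alpha\subseteq N$, we abbreviate $\alpha\setminus\{i\}$ to $\alpha-i$, and the symmetric difference of $\alpha$ and $\{i\}$ to $\alpha\triangle i$.

The problem $(q,M)$ asks for $x\ge0$ such that $w=q+Mx\ge0$ and $x^Tw=0$. Its feasible set is
$$X(q,M)=\{x\ge0:\ q+Mx\ge0\},$$
and $q$ is *feasible* if this set is nonempty. The class $Q_0$ consists of the matrices whose feasible problems are all solvable. A Z-matrix has nonpositive off-diagonal entries, and a P-matrix has positive principal minors. Positive definite matrices need not be symmetric. The matrix $M$ belongs to $\mathcal C$ if there are Z-matrices $X,Y$ with

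(M1) $MX=Y$,

(M2) $r^TX+s^TY>0$ for some $r,s\ge0$.

All cones denoted by $C$ are convex, and $C^*=\{p: p^Tv\ge0 \text{ for all } v\in C\}$. A cone is *simplicial* if it is generated by $n$ linearly independent vectors. A pointed polyhedral cone lies in a simplicial cone, because its polar contains $n$ linearly independent vectors. A point $\bar x\in S$ is the *least element* of $S$ under a pointed cone $C$ if $S\subseteq\bar x+C$. We say that $C$ **serves** $q$ if $X(q,M)$ has a least element under $C$ and this element solves $(q,M)$.

For $\alpha\subseteq N$ define
$$T_\alpha=\{v:\ v_i\ge0\ \ (i\notin\alpha),\quad (Mv)_i\ge0\ \ (i\in\alpha)\}.$$
The union of these cones is the generally nonconvex set
$$T=\{v:\ \max(v,Mv)\ge0\}.$$

Suppose that $M$ is a P-matrix. Then every $T_\alpha$ is simplicial. Given $q$, there is a unique pair $x^\alpha$, $w^\alpha=q+Mx^\alpha$ with $x^\alpha_i=0$ for $i\notin\alpha$ and $w_i^\alpha=0$ for $i\in\alpha$. We call $\alpha$ a *basis*. Clearly
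$$X(q,M)\subseteq x^\alpha+T_\alpha. \tag{2.1}$$

**2.2. Known Results.** We shall use the following two theorems.

**Theorem 2.1.** (Pang [17]) *$M\in\mathcal C$ if and only if some simplicial cone serves every feasible $q$.*

**Theorem 2.2.** ([6], [20]; see [2]) *The following are equivalent:*

(2.2a) *$M$ is a P-matrix.*

(2.2b) *If $v_i(Mv)_i\le0$ for all $i$, then $v=0$.*

(2.2c) *Every problem $(q,M)$ has exactly one solution.*

## 3. THE CLASSES $\mathcal C_k$

**Definition 3.1.** The matrix $M$ belongs to $\mathcal C_k$ if for any feasible $q^1,\dots,q^k$, not necessarily distinct, some simplicial cone serves all of them. The P-matrices in $\mathcal C_k$ form the class $\mathcal P_k$.

We first identify the ends of the chain. The argument for the second assertion is Pang's [17, Theorem 4.2], with linear programming duality in place of his use of the generalized Leontief property.

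**Proposition 3.2.** *For matrices of order $n$, we have $\mathcal C_1=Q_0$, and $\mathcal C_k=\mathcal C$ for all $k\ge n$.*

**Proof:** Clearly $\mathcal C_1\subseteq Q_0$. If $(q,M)$ has a solution, then the smallest face of $X(q,M)$ containing it consists of solutions and has a vertex. Any $n$ independent constraints active at that vertex define a simplicial cone serving $q$. Hence $Q_0\subseteq\mathcal C_1$.

By Theorem 2.1, it remains to show that $\mathcal C_n\subseteq\mathcal C$. For $q^j=e^j-Me^j$, the point $e^j$ is feasible but is not a solution. Let $C$ serve $q^1,\dots,q^n$, with least elements $\bar x^j$. Put $v^j=e^j-\bar x^j$. Then
$$v^j\in C\setminus\{0\},\qquad v^j\le e^j,\qquad Mv^j=e^j-(q^j+M\bar x^j)\le e^j .$$
Thus $X=(v^1,\dots,v^n)$ and $Y=MX$ are Z-matrices. Take $p\in\operatorname{int}C^*$. The function $p^Tx$ attains its minimum on $X(q^1,M)$, so duality gives $p=r+M^Ts$ with $r,s\ge0$. Consequently $r^TX+s^TY=p^TX>0$. ∎

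The next theorem eliminates both the orderings and the right-hand sides from the definition of $\mathcal P_k$.

**Theorem 3.3.** *Let $M\in R^{n\times n}$ and $k\ge2$. The following are equivalent:*

(3.1a) *$M\in\mathcal P_k$.*

(3.1b) *If $v^1,\dots,v^k\in T$ and $v^1+\dots+v^k=0$, then $v^1=\dots=v^k=0$.*

**Proof:** (3.1a) ⇒ (3.1b). Let the vectors $v^a\in T_{\alpha_a}$ have sum zero. Let $x^a$ be the indicator vector of $\alpha_a$, and put $q^a=e-x^a-Mx^a$. Then $x^a$ is the unique solution of $(q^a,M)$, and $x^a+\varepsilon v^a$ is feasible for small $\varepsilon>0$. A cone serving all the $q^a$ therefore contains all the $v^a$. Since it is pointed, they vanish.

(3.1b) ⇒ (3.1a). Both $v$ and $-v$ lie in $T$ exactly when $v_i(Mv)_i\le0$ for all $i$. Since $0\in T$, condition (3.1b) implies (2.2b), so $M$ is a P-matrix.

Given $q^1,\dots,q^k$, let $\alpha_a$ be a basis giving the solution of $(q^a,M)$. The polyhedral cone $D=T_{\alpha_1}+\dots+T_{\alpha_k}$ is pointed. Indeed, suppose that $\sum u^a=-\sum v^a$ with $u^a,v^a\in T_{\alpha_a}$. Then $u^a+v^a=0$ by (3.1b), and so $u^a=0$ because $T_{\alpha_a}$ is pointed. By (2.1), any simplicial cone containing $D$ serves all the $q^a$. ∎

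For $k=2$, condition (3.1b) is exactly the sign condition (2.2b) of Fiedler and Pták.

**Corollary 3.4.** *Every P-matrix belongs to $\mathcal P_2$. For $k\ge2$, the class $\mathcal P_k$ is open in $R^{n\times n}$, and a direct sum belongs to $\mathcal P_k$ if and only if its summands do.*

**Proof:** The first assertion follows from the preceding remark. Counterexamples to (3.1b) can be normalized by $\sum\|v^a\|=1$, so by compactness the matrices admitting one form a closed set. Finally, the set $T$ of a direct sum is the product of those of the summands. ∎

**Example.** Positive off-diagonal entries may be allowed in (M1) at a price depending on $k\ge2$. Write $z^\pm=\max(\pm z,0)$, and suppose that both $Z=X$ and $Z=Y$ satisfy
$$Z_{ll}>\sum_{j\ne l}Z_{lj}^-+(k-1)\sum_{j\ne l}Z_{lj}^+\qquad(l\in N).$$
Then $X$ is nonsingular by diagonal dominance, and $YX^{-1}\in\mathcal P_k$. To see this, let the vectors $v^a=Xc^a$ have sum zero and not all vanish. Let $c^a_l=-\mu<0$ be the least entry among all the $c^a$. Every entry is then at most $(k-1)\mu$. Hence $(Xc^a)_l<0$ and $(Yc^a)_l<0$, so $v^a\notin T$.

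## 4. SEPARATION AND RECOGNITION OF THE CLASSES

We shall use matrices that satisfy (M1) with singular $X$ and $Y$. For these, (3.1b) becomes an intersection property of finite sets. Given Z-matrices $X$ and $Y$, call a nonempty set $A\subseteq N$ **closed** if, for every $l\in A$, row $l$ of $X$ or row $l$ of $Y$ vanishes outside $A$.

**Lemma 4.1.** *Let $X,Y$ be Z-matrices with $Xe=Ye=0$ and $\operatorname{rank}X=n-1$. Let $MX=Y$, $Me>0$ and $k\ge2$.*

(4.1a) *If any $k$ closed sets have a common element, then $M\in\mathcal P_k$.*

(4.1b) *If $N$ can be partitioned into $k$ nonempty sets with closed complements, then $M\notin\mathcal P_k$.*

**Proof:** If $c_l$ is a least entry of a vector $c$, then
$$(Xc)_l=\sum_jX_{lj}(c_j-c_l)\le0,\qquad (Yc)_l=\sum_jY_{lj}(c_j-c_l)\le0. \tag{4.2}$$
In particular, $e$ is not in the range of $X$. So every vector can be written as $v=Xc+te$, and then $Mv=Yc+tMe$. If $v\in T$, then (4.2) gives $t\ge0$. If in addition $t=0$, one of the two inequalities in (4.2) is an equality at each minimizer $l$. The set of minimizers of $c$ is then closed.

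Now let $v^a=Xc^a+t_ae\in T$, $a=1,\dots,k$, have sum zero. Then $\sum t_a=0$, so every $t_a$ vanishes, and $\sum c^a$ is a multiple of $e$. Under the hypothesis of (4.1a), the $c^a$ have a common minimizer $l$. For every $j$, the nonnegative numbers $c^a_j-c^a_l$ then sum to zero. Each $c^a$ is therefore a multiple of $e$, and $v^a=0$. Theorem 3.3 gives (4.1a).

For (4.1b), let $c^a$ be the indicator vectors of the parts, and put $v^a=Xc^a$. These vectors are nonzero and have sum zero. If $l$ lies in the $a$-th part, then $v^a_l\ge0$. Otherwise $v^a_l=0$ or $(Mv^a)_l=0$, by closedness. Thus $v^a\in T$, and (3.1b) fails. ∎

**Theorem 4.2.** *For $2\le k<n$, some positive definite integer matrix of order $n$ belongs to $\mathcal C_k$ but not to $\mathcal C_{k+1}$.*

**Proof:** By Corollary 3.4 we may append an identity block, so it suffices to treat $k=n-1$, $n\ge3$. With indices taken modulo $n$, put
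$$M_{ll}=n-2,\qquad M_{l,l+j}=n-1-j\quad(1\le j\le n-1). \tag{4.3}$$
Then $M+M^T=(n-2)(I+ee^T)$, so $M$ is positive definite, and $Me>0$.

Let $S$ be the permutation matrix with $S_{l,l+1}=1$, and let $X=I-S$. Row $l$ of $Y=MX$ has $n-2$ in position $l$, zero in position $l+1$, and $-1$ elsewhere. Hence Lemma 4.1 applies.

A closed set $A\ne N$ contains some $l$ with $l+1\notin A$. Row $l$ of $Y$ must vanish outside $A$, so $A=N\setminus\{l+1\}$. Conversely, every set of $n-1$ indices is closed. Thus any $n-1$ closed sets meet, while the singletons partition $N$ and have closed complements. It follows that $M\in\mathcal P_{n-1}\setminus\mathcal P_n$. ∎

For instance, any three problems with the matrix
$$\begin{pmatrix}2&2&1&0\\0&2&2&1\\1&0&2&2\\2&1&0&2\end{pmatrix}$$
share a cone ordering, although the matrix is not in $\mathcal C$.

**Theorem 4.3.** *For each fixed $k\ge3$, deciding whether a rational matrix belongs to $\mathcal P_k$ is coNP-complete. The problem remains coNP-hard for inputs known to be P-matrices.*

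**Proof:** A failure of (3.1b) is certified by index sets $\alpha_1,\dots,\alpha_k$. Given these, linear programming decides whether some $v^a\in T_{\alpha_a}$, not all zero, have sum zero. So the problem is in coNP.

Let $G=(V,E)$ be a graph of chromatic number $\chi\ge3$. Take $N=V\cup E_0\cup E_1$, where $E_0$ and $E_1$ are disjoint copies of $E$. Define $X$ and $Y$ by placing $-1$ in the following off-diagonal positions and choosing the diagonals so that all row sums vanish.

| Row | Positions in $X$ | Positions in $Y$ |
|---|---|---|
| $i\in V$ | $E_0$ | $E_1$ |
| $l\in E_b$, a copy of the edge $\{i,j\}$ with $i<j$ | $(E_b-l)\cup\{i\}$ | $(E_b-l)\cup\{j\}$ |

Suppose that $Xc=0$. By (4.2), if $l$ minimizes $c$, then so does every position listed in row $l$ of $X$. Hence the minimizers include $E_0$. The same holds for the maximizers, so $c$ is a multiple of $e$. Thus $X$ has rank $n-1$. Since $Ye=0$ and $e$ is not in the range of $X$, the equations $MX=Y$, $Me=e$ define a unique matrix $M$. It can be computed in polynomial time.

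Every closed set $A$ contains all of $E_0$ or all of $E_1$, and therefore an endpoint of every edge. So $V\setminus A$ is independent. Fewer than $\chi$ independent sets cannot cover $V$, and (4.1a) gives $M\in\mathcal P_{\chi-1}$. In particular, $M$ is a P-matrix.

On the other hand, let $V_1,\dots,V_\chi$ be the classes of an optimal coloring. The sets
$$V_1\cup E_0,\quad V_2\cup E_1,\quad V_3,\ \dots,\ V_\chi$$
partition $N$ and have closed complements. Hence $M\notin\mathcal P_\chi$.

We conclude that $M\in\mathcal P_k$ if and only if $G$ is not $k$-colorable. For fixed $k\ge3$, $k$-colorability is NP-complete [8], and adding a disjoint triangle ensures $\chi\ge3$ without changing the answer. ∎

## 5. PRINCIPAL PIVOTING IN $\mathcal P_k$

Throughout this section $M$ is a P-matrix and $q$ is arbitrary. No nondegeneracy is assumed.

An index $i$ is *violated* at the basis $\alpha$ if $x^\alpha_i<0$ or $w^\alpha_i<0$. A *pivot* replaces $\alpha$ by $\alpha\triangle i$ for a violated index $i$. For $F\subseteq N$, let $[F,\alpha]$ be the set of bases agreeing with $\alpha$ outside $F$. A member of $[F,\alpha]$ *solves* it if no index of $F$ is violated there. A basis solving $[N,\alpha]$ gives the solution of $(q,M)$.

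**Lemma 5.1.**

(5.1a) *If a pivot leads from $\alpha$ to $\alpha'$, then $x^{\alpha'}-x^\alpha$ is a nonzero vector of $T_\alpha\cap T_{\alpha'}$.*

(5.1b) *If $\beta$ solves $[F,\alpha]$, then $x^\beta-x^\gamma\in T_\gamma$ for every $\gamma\in[F,\alpha]$. All bases solving $[F,\alpha]$ give the same point.*

**Proof:** Let $\alpha'=\alpha\triangle i$ and $v=x^{\alpha'}-x^\alpha$. For $l\ne i$, the cones $T_\alpha$ and $T_{\alpha'}$ have the same $l$-th inequality, and $v$ satisfies it with equality. The negative variable of index $i$ rises to zero, so one of $v_i,(Mv)_i$ is positive. By (2.2b), both are. This proves (5.1a).

For (5.1b), consider the variable of index $l$ that $\gamma$ sets to zero. At $\beta$ it is nonnegative if $l\in F$ and zero if $l\notin F$. Hence $x^\beta-x^\gamma\in T_\gamma$. If $\gamma$ also solves $[F,\alpha]$, then this vector and its negative both lie in $T$, so it is zero. ∎

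We first determine the shortest possible cycles. In particular, the results for acyclic problems do not cover $\mathcal P_k$ when $2\le k<n$.

**Proposition 5.2.** *Let $k\ge2$. If $M\in\mathcal P_k$, every cycle of pivots has length at least $2k+2$. For every $n>k$, this length is attained by some problem of order $n$ with $M\in\mathcal P_k$.*

**Proof:** A cycle has even length $2s$. Group its steps in consecutive pairs. By (5.1a), both steps of a pair lie in the pointed cone $T_\alpha$ of the basis between them. We obtain $s$ nonzero vectors of $T$ with sum zero, so $s>k$.

For sharpness, it is again enough to take $n=k+1$. Add $\varepsilon S$ to the matrix (4.3). For small $\varepsilon>0$ the result lies in $\mathcal P_k$, by Corollary 3.4. Let $q=-(n-2)e$. At the basis $\{j\}$ we have $w_{j+1}=-(n-2)<0$. At $\{j,j+1\}$ we have $x_{j+1}=1$ and $x_j=-\varepsilon/(n-2)<0$. Thus
$$\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \dots,\ \{n\},\ \{n,1\},\ \{1\}$$
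is a cycle of $2n$ pivots. ∎

The random-facet method on cubes [9] is the following procedure. Each call makes a fresh random choice.

> **Solve$(F,\alpha)$.**
> 1. If $F=\emptyset$, return $\alpha$. Otherwise choose $i\in F$ uniformly at random.
> 2. (Left call.) Let $\beta=\text{Solve}(F-i,\alpha)$. If $i$ is not violated at $\beta$, return $\beta$.
> 3. (Right call.) Pivot on $i$ and return $\text{Solve}(F-i,\beta\triangle i)$.

By induction on $|F|$, the returned basis solves $[F,\alpha]$. The only point to check is that $i$ is not violated at the basis $\gamma$ returned in Step 3. The vector $v=x^\gamma-x^\beta$ satisfies $v_l(Mv)_l\le0$ for $l\ne i$. If $i$ were violated at both $\beta$ and $\gamma$, we would also have $v_i(Mv)_i<0$, contrary to (2.2b).

The usual analysis ranks the subproblems $[F-i,\alpha]$ in a linear order, which is not available here. We shall instead look only a bounded number of right calls ahead and compare the subproblems two at a time.

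Call $(F-i,\alpha)$ the *left child* of $(F,\alpha)$ at $i$. A *right child* at $i$ is any pair $(F-i,\beta\triangle i)$ such that $\beta$ solves $[F-i,\alpha]$ and $i$ is violated at $\beta$. Consider all pairs reachable from $(F,\alpha)$ by repeatedly passing to a child, with at most $t$ right steps. Let $B_t(F,\alpha)$ be the set of their bases, including $\alpha$ itself. Let $A_t(F,\alpha)\subseteq F$ be the set of indices on which two members of $B_t(F,\alpha)$ disagree. These sets do not depend on any random choices. Their definition gives
$$A_t(F-i,\alpha)\subseteq A_t(F,\alpha)-i, \tag{5.2}$$
and, for every right child $(F-i,\gamma)$ and $t\ge1$,
$$i\in A_t(F,\alpha),\qquad A_{t-1}(F-i,\gamma)\subseteq A_t(F,\alpha)-i. \tag{5.3}$$

**Lemma 5.3.** *Let $t\ge1$ and $M\in\mathcal P_{2t}$, and fix $(F,\alpha)$. Write $i\to j$ if $j\in A_{t-1}(F-i,\gamma_0)$ for some right child $(F-i,\gamma_0)$. Then $i\to j$ and $j\to i$ cannot both hold.*

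**Proof:** For $l\in F$, let $y^l$ be the point given by the bases solving $[F-l,\alpha]$. Suppose that $i\to j$. Two members of $B_{t-1}(F-i,\gamma_0)$ disagree at $j$, so one of them, say $\gamma$, agrees with $\alpha$ at $j$. Then $\gamma\in[F-j,\alpha]$.

Let $\gamma_0,\gamma_1,\dots,\gamma_s=\gamma$, with $s\le t-1$, be the successive bases on a descent from $(F-i,\gamma_0)$ to $\gamma$. Each $\gamma_a$ with $a\ge1$ is obtained by solving a subproblem containing $\gamma_{a-1}$ and then pivoting once. Lemma 5.1 gives
$$x^{\gamma_0}-y^i\in T_{\gamma_0}\setminus\{0\},\qquad x^{\gamma_a}-x^{\gamma_{a-1}}\in T_{\gamma_{a-1}}+T_{\gamma_a},\qquad y^j-x^{\gamma_s}\in T_{\gamma_s}.$$
Add these relations and collect the terms belonging to each $T_{\gamma_a}$. This expresses $y^j-y^i$ as a sum of $s+1\le t$ vectors of $T$. The first of them is nonzero, because $T_{\gamma_0}$ is pointed.

If also $j\to i$, then $y^i-y^j$ has a similar expression. Adding the two contradicts (3.1b) for $2t$ vectors. ∎

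Each call made during a run is addressed by a word in the letters $L,R$, which records the left and right calls leading to it.

**Lemma 5.4.** *Let $h\ge1$, $M\in\mathcal P_{2h}$ and $|F|=m$. Fix a word of length at most $m$ with exactly $t\le h$ letters $R$, and let $d=|A_t(F,\alpha)|$. The probability that* Solve$(F,\alpha)$ *makes a call with this address is at most*
$$\frac{1}{t!}\binom dt\Big/\binom mt\ \le\ \frac1{t!}.$$

**Proof:** We use induction on the length of the word. The case $t=0$ is trivial. Let $t\ge1$ and $A=A_t(F,\alpha)$.

Suppose that the word begins with $L$, so that $m>t$. By (5.2) and the induction hypothesis, the probability is at most
$$\frac{1}{m\,t!\binom{m-1}t}\sum_{i\in F}\binom{|A-i|}t=\frac{(m-t)\binom dt}{m\,t!\binom{m-1}t}=\frac{\binom dt}{t!\binom mt}.$$

Suppose that the word begins with $R$. Let $d_i$ be the number of indices $j$ with $i\to j$. By (5.3), a right call requires $i\in A$, and all these $j$ lie in $A$. Condition on $i$ and on the outcome of the left call. The induction hypothesis, applied to the right call, bounds the probability by
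$$\frac{1}{m\,(t-1)!\binom{m-1}{t-1}}\sum_{i\in A}\binom{d_i}{t-1}=\frac1{t!\binom mt}\sum_{i\in A}\binom{d_i}{t-1}.$$
The last sum counts the $t$-element subsets of $A$ with a marked element $i$ such that $i\to j$ for all the other elements $j$. By Lemma 5.3, a subset has at most one such element. The sum is therefore at most $\binom dt$. ∎

We can now prove the main theorem.

**Theorem 5.5.** *Let $k\ge2$ and $h=\lfloor k/2\rfloor$, and let $M$ be a P-matrix of order $n$ in $\mathcal C_k$. For every $q$ and every initial basis $\alpha$, the procedure* Solve$(N,\alpha)$ *solves $(q,M)$ with an expected number of pivots at most*
$$\Big(1+(h!)^{-1/h}\Big)^n\ \sum_{b=0}^{h-1}\frac1{b!}\binom nb\ \le\ \exp\Big(\frac{3n}h+2\sqrt n\Big). \tag{5.4}$$

**Proof:** Pivots correspond to calls whose addresses end in $R$. There are $\binom nt$ words of length at most $n$ that end in $R$ and contain exactly $t\ge1$ letters $R$.

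Write $t=ah+b$ with $0\le b<h$. Cut such a word into $a$ consecutive pieces with $h$ letters $R$ each, followed by a possibly empty piece with $b$ letters $R$. Once a call has been made, the choices inside it are independent of the past. Applying Lemma 5.4 to the pieces in turn shows that the word occurs with probability at most $(h!)^{-a}/b!$.

Since $\binom n{ah+b}\le\binom n{ah}\binom nb$, the expected number of pivots is at most
$$\sum_{a\ge0}\binom n{ah}(h!)^{-a}\ \sum_{b=0}^{h-1}\frac1{b!}\binom nb .$$
By the binomial theorem, the first sum is at most $(1+(h!)^{-1/h})^n$. This gives the first bound in (5.4). The second follows from $h!\ge(h/3)^h$ and
$$\sum_b\frac{n^b}{(b!)^2}\le\Big(\sum_b\frac{n^{b/2}}{b!}\Big)^2=\exp(2\sqrt n).$$
This completes the proof. ∎

**Remark.** After initialization, the method uses $O(n^2)$ arithmetic operations per pivot, so (5.4) bounds its arithmetic cost independently of the sizes of the entries. For fixed $k$, the sum in (5.4) is a polynomial in $n$. At $k=10$ the bound is $O(1.39^n)$, already below the general bound of [22], and its base tends to $1$ as $k$ grows. For a hidden Minkowski matrix we may let $k\to\infty$, which recovers the bound $\exp(2\sqrt n)$ of [9].

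We do not know whether the term $n/k$ in the exponent is necessary, or whether the problems with matrices in $\mathcal P_k$ can be solved in polynomial time for some fixed $k$.
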